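# Forgetful inspections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal tests an expert who predicts, period after period, the outcomes of an unknown process. Hu and Shmaya (2013) built a computable test that passes true experts and that no computable strategy manipulates. We determine how much such a test must remember. Our tests are deterministic, know the date, and update a memory state by an arbitrary algorithm. They either reject in finite time or decide according to which of finitely many grades recur forever. If such a test passes the truth, and its number of states is below a fixed bound in infinitely many periods, then a computable strategy manipulates it. Conversely, any computable memory allowance that tends to infinity suffices to defeat every computable strategy in finite time, and every arithmetical strategy in the long run. The manipulation result is necessarily nonconstructive: even for seven-state tests, no algorithm with access to the halting problem always finds a manipulating program.

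**Keywords.** Expert testing, bounded memory, computability, dynamic programming.

**JEL classification.** C44, C73, D83.

## 1. Introduction

An organization that pays for forecasts seldom keeps all of them on file. It keeps a summary, such as a rating, and revises the summary as outcomes arrive. Can it still tell an expert who knows the data-generating process from one who only knows how he will be evaluated?

If the expert's computing power is unlimited, even a complete record does not help. A Borel test that uses only realized predictions and outcomes, and that passes true experts, can be passed by an ignorant expert who randomizes (Sandroni 2003, Olszewski and Sandroni 2008, Shmaya 2008). Computational limits change this conclusion. Fortnow and Vohra (2009) construct fast tests that are computationally hard to manipulate. Hu and Shmaya (2013) construct an *expressible* test, one that an algorithm can administer, against which every computable strategy fails on some process. They also show that the halting problem suffices to manipulate any expressible test that passes the truth.

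How simple can their test be made? Running time is no obstacle, since a test can always be made fast by postponing its verdict (Hu and Shmaya 2013, Remark 4). But a test that postpones its verdict must retain the evidence in the meantime. This suggests measuring a test by the number of states it can carry from one period to the next. We charge for nothing else. As in Cover (1969), the date is free, and each update may involve any amount of computation.

Our main result is a lower bound. Suppose that a deterministic computable test passes the truth and has at most $N$ states in infinitely many periods, for some $N$. Then a computable strategy manipulates it. The memory may be unlimited in all other periods. The result covers tests that reject in finite time. It also covers tests that award a grade from a finite scale in each period and decide according to the set of grades awarded infinitely often.

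The second result shows that the bound is exact. The Hu–Shmaya theorem holds within any computable memory allowance that tends to infinity, however slowly. With long-run verdicts, the same allowance lets a test pass true experts with probability one while every strategy in the arithmetic hierarchy fails with probability one on a single sequence. For these tests, the power that manipulation can require jumps from the bottom of the hierarchy to beyond all its levels.

The lower bound does not say that tests with few states are easy. Such a test can simulate any program, because the progress of a simulation depends only on the date. Our third result shows that seven states suffice to defeat all strategies that obey a given computable time bound. It also shows that a manipulating program for a seven-state test, although it exists, cannot in general be found even with the halting problem.

The lower bound is proved by constructing a computable supermartingale that becomes large whenever the expert fails. The passage from a supermartingale to a randomized forecasting strategy is due to Vovk and Shafer (2005). Vovk (2009) proves that suitable supermartingales exist for all analytic events, and asks about constructive versions for natural classes of events. The Hu–Shmaya theorem implies that they cannot always be computable. To obtain computable ones we borrow two ideas from other fields: the description of fixed points of convex monotone maps by Akian and Gaubert (2003), and the induction on width that Kupferman and Vardi (2001) use to complement automata. The constructions for the second and third results are more elementary. The finite-time ones adapt the diagonal argument of Dawid (1985) and Hu and Shmaya (2013); see V'yugin (2008) for a related argument against randomized forecasters.

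## 2. Tests and strategies

We use the framework of Hu and Shmaya (2013), in which probabilities are rational. Outcomes lie in a finite set $S$ that contains $0$ and $1$. For a countable set $Z$, let $\Delta_a(Z)$ be the set of finitely supported distributions on $Z$ with rational values. In period $n=0,1,\ldots$ the expert announces $p_n\in\Delta_a(S)$, and then $s_n\in S$ is observed. A *history* of length $n$ is a sequence $(p_0,s_0,\ldots,p_{n-1},s_{n-1})$, and a *play* is an infinite sequence of this kind. A *strategy* $f$ assigns to each history a lottery in $\Delta_a(\Delta_a(S))$ from which the next prediction is drawn.

A *test* is a Borel set $T$ of plays, those on which the expert fails. Outcomes follow a process $\mathcal X$ that does not react to predictions. We write $R(T,f,\mathcal X)$ for the probability of failure, and $R(T,f,x)$ when the process is a fixed sequence $x\in S^{\mathbb N}$. A process is *admissible* if its one-step conditional probabilities are rational. The *true expert* announces these probabilities, and his strategy is denoted by $f_{\mathcal X}$.

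The test *passes the truth with probability* $1-\epsilon$ if $R(T,f_{\mathcal X},\mathcal X)\le\epsilon$ for every admissible $\mathcal X$. A strategy $f$ *$\epsilon$-manipulates* $T$ if $R(T,f,x)\le\epsilon$ for every sequence $x$. The same bound then holds for every process. A test is *expressible* if it consists of the plays with an initial segment in some decidable set of histories.

**Proposition 1** (Hu and Shmaya 2013). *Let $\epsilon,\delta>0$.*

*(a) Some expressible test passes the truth with probability $1-\epsilon$ and fails each computable strategy with probability at least $1-\epsilon$ on some computable process.*

*(b) Each expressible test that passes the truth with probability $1-\epsilon$ is $(\epsilon+\delta)$-manipulated by a strategy computable from the halting problem.*

## 3. Tests with limited memory

### 3.1 *Preliminaries*

Fix effective codings of finite objects, and let $\varphi_m$ be the partial function computed by program $m$. Let $H$ be the halting problem and $H'$ the halting problem relative to $H$. An object is *arithmetical* if it is computable from one of $H,H',H'',\ldots$. We use the recursion theorem and three other standard facts (see Rogers 1967).

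**(F1)** If a partial function $g$ is computable from $H$, there is a total computable $g(e,n)$ that equals $g(e)$ for all large $n$ whenever $g(e)$ is defined.

**(F2)** If a binary tree has finitely many infinite branches, each of them is computable from the tree.

**(F3)** There are a nonarithmetical binary sequence $\zeta$ and a decidable set $A^*$ of binary strings such that $\zeta$ is the only sequence with infinitely many prefixes in $A^*$.

For (F3), let $\zeta$ encode the list $\varnothing,H,H',\ldots$. It is characterized by the condition that the first entry is empty and each later entry is the halting problem relative to its predecessor. This condition has the form "for every $i$, some prefix of $\zeta$ satisfies the $i$th of a list of uniformly decidable requirements." Let $\kappa(u)$ be the largest $j\le|u|$ such that each of the first $j$ requirements is met by a prefix of $u$. Put a string in $A^*$ when its last bit increases $\kappa$.

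### 3.2 *Inspectors*

**Definition 1.** An *inspector* consists of

- a computable *memory* $w:\mathbb N\to\{1,2,\ldots\}\cup\{\infty\}$, which gives the state sets $Q_n=\{q\in\mathbb N:q<w(n)\}$;
- a computable transition rule $q_{n+1}=\tau(n,q_n,p_n,s_n)\in Q_{n+1}$, with $q_0=0$;
- a computable *grade* $\lambda(n,q_n)$ with values in a finite set $\Lambda$;
- a family $\mathcal F$ of nonempty subsets of $\Lambda$.

Its test fails the expert when the set of grades awarded infinitely often belongs to $\mathcal F$. The inspector is *forgetful* if $\liminf_n w(n)<\infty$.

A *rejection inspector* has $\Lambda=\{0,1\}$ and $\mathcal F=\{\{1\}\}$, and grade $1$ is always followed by grade $1$. The tests of rejection inspectors are exactly the expressible tests, since with $w=\infty$ the state can encode the whole history. We apply the terms of Section 2 to an inspector through its test.

**Example 1** (Periodic reviews). Time is divided into computable review intervals, and the expert holds one of $N$ ratings. During an interval the principal records everything. At its end she applies any algorithm to the record and the old rating, issues a new rating, and discards the record. She may dismiss the expert when he first receives the lowest rating, or fail him if he receives it infinitely often. Both inspectors are forgetful. ♢

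**Example 2** (Two states and a noncomputable risk). Let $S=\{0,1\}$. Take computable rationals $1=b_0>b_1>\cdots$ whose limit $b>1-\epsilon$ is not computable, and put $a_n=1-b_{n+1}/b_n$. Reject the expert if $p_n[1]\le a_n$ and $s_n=1$. For a true expert who has survived to period $n$, the worst-case risk of rejection is $1-b/b_n$. This number is not computable. However, the recursion that it satisfies,
$$W_n=a_n+(1-a_n)W_{n+1},$$
has the solution $1-c/b_n$ for every constant $c$. A rational $c$ just below $b$ gives a computable solution just above the true risk. ♢

## 4. Results

We start with the lower bound on memory.

**Theorem 1.** *Let $\epsilon\ge0$ and $\delta>0$. If a forgetful inspector passes the truth with probability $1-\epsilon$, then some computable strategy $(\epsilon+\delta)$-manipulates it.*

*Sketch of the proof.* Restrict predictions to increasingly fine grids. The worst-case risk of a true expert, as a function of the date and the state, solves a time-dependent Bellman equation. We show that, as in Example 2, there is a computable solution nearby. Along a suitable, possibly noncomputable, sequence of dates, the Bellman operators converge to an idempotent map of $\mathbb R^N$. Convexity lets us parametrize its fixed points by a convex set. It follows that finitely many rational numbers single out a nearby solution, which is therefore computable.

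For a rejection inspector this solution is the supermartingale we need. Under a long-run verdict the expert may fail even though his risk never approaches one. Such plays have probability zero for a true expert, but a false expert must avoid them too. We cover them by a second computable supermartingale, built by removing at least one state from every late period and using induction. □

The theorem has a consequence that makes no reference to how a test is implemented. For a set $D$ of histories, call $D_\sigma=\{\sigma':\sigma\sigma'\in D\}$ the *continuation* of $D$ after $\sigma$.

**Corollary 1.** *Let $T$ be the expressible test given by a decidable set $D$, and suppose that $T$ passes the truth with probability $1-\epsilon$. If the number of distinct continuations after histories of length $n$ is bounded in $n$, then for every $\delta>0$ a computable strategy $(\epsilon+\delta)$-manipulates $T$.*

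The next theorem shows that Theorem 1 extends to no further computable memory allowance.

**Theorem 2.** *Let $h:\mathbb N\to\{1,2,\ldots\}$ be computable with $h(n)\to\infty$.*

*(a) For every $\epsilon>0$, some rejection inspector with $w\le h$ passes the truth with probability $1-\epsilon$ and fails each computable strategy with probability at least $1-\epsilon$ on some eventually zero sequence.*

*(b) Some inspector with $w\le h$ passes the truth with probability $1$ and fails all arithmetical strategies with probability $1$ on one and the same sequence.*

*Sketch of the proof.* In (a), the inspector audits each program. It stores one outcome and waits until a simulation reveals whether this was the outcome that the program tends to underpredict. An audit uses four states. The audit of a program that does not halt occupies its states forever, which is why the allowance must grow. In (b), Nature spells out the sequence $\zeta$ of (F3) slowly enough for the inspector to store it. An expert who passes with positive probability can compute $\zeta$ with the help of $H$. □

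Together, the two theorems give the exact memory requirement of Proposition 1(a).

**Corollary 2.** *Let $0<\epsilon<1/2$, and let $h:\mathbb N\to\{1,2,\ldots\}$ be computable. A test with the properties in Proposition 1(a) can be administered by a rejection inspector with $w\le h$ if and only if $h(n)\to\infty$.*

Theorem 1 gives neither a bound on the running time of the strategy nor a method for finding it. Both omissions are unavoidable. Say that a strategy *runs in time $b$* if some program computes it within $b(l)$ steps on inputs of size $l$.

**Theorem 3.** *Let $0<\epsilon<1/2$, and let $\mathcal I$ be the class of rejection inspectors with $w\equiv7$ that pass the truth with probability $1-\epsilon$.*

*(a) For every computable $b$, some inspector in $\mathcal I$ fails each strategy that runs in time $b$ with probability at least $1-\epsilon$ on some sequence. Its transitions take time polynomial in $n$ and the size of the current prediction.*

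*(b) No partial function computable from $H$ assigns to every program for an inspector in $\mathcal I$ a program for a strategy that $1/2$-manipulates it.*

**Remark 1.** The oracle $H'$ does suffice in (b). It decides whether $\varphi_m$ is total and is rejected with probability at most $1/2$ along every finite string of outcomes. By Theorem 1, a search for such an $m$ ends.

## 5. Proofs

### 5.1 *Proof of Theorem 1*

**Notation.** A *system* consists of computable lists of nonempty finite sets $K_n$ and $P_n\subset\Delta_a(S)$, together with a computable successor $v(p,s)\in K_{n+1}$ for $v\in K_n$, $p\in P_n$, and $s\in S$. The sets $K_n$ are disjoint, and their elements are called *nodes*. The system is *narrow* if $\liminf_n|K_n|<\infty$.

A *path* from a node in $K_m$ is a sequence $(p_m,s_m,p_{m+1},\ldots)$ with $p_n\in P_n$. It determines a sequence of nodes. A *policy* chooses $p_n$ as a function of the path so far, and $s_n$ is then drawn from $p_n$. A *supermartingale* is a function $Y$ from the finite paths that start at a given node to the nonnegative rationals, such that
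$$\sum_s p[s]\,Y(\sigma,p,s)\le Y(\sigma)$$
for every $\sigma$ and every available $p$.

Unmarked norms are supremum norms. Define $\Phi_n:\mathbb R^{K_{n+1}}\to\mathbb R^{K_n}$ by
$$(\Phi_n\xi)(v)=\max_{p\in P_n}\sum_s p[s]\,\xi(v(p,s)),$$
and let $\Phi_{m,n}=\Phi_m\circ\cdots\circ\Phi_{n-1}$. These maps are monotone, have convex coordinates, and commute with the addition of constants and with multiplication by positive scalars. In particular, they fix $0$ and are nonexpansive.

A *solution* is a bounded function $W$ on nodes whose restrictions $W_n$ to $K_n$ satisfy $W_n=\Phi_nW_{n+1}$. Consider a Borel event that depends only on the tail of the sequence of nodes. Its *value* at $v$ is the supremum of its probability over policies from $v$. Conditioning on the first period shows that the value is a solution.

**Lemma 1.** *Let $V$ be a solution of a narrow system, and let $\gamma>0$ be rational. There is a computable rational-valued function $U$ on nodes such that $V<U<V+\gamma$ and $U_n\ge\Phi_nU_{n+1}$ for all $n$.*

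*Proof.* We find a solution $W$ with $\|W-V\|<\gamma/4$ whose values can be computed to any precision. This suffices: for $v\in K_n$, choose a rational $U(v)$ with
$$\gamma2^{-n-2}<U(v)-W(v)-\gamma/4<\gamma2^{-n-1}.$$

*Step 1: A limit operator.* Choose $N$ such that $|K_n|=N$ for infinitely many $n$, and identify each of these sets with $\{1,\ldots,N\}$. By the Arzelà–Ascoli theorem, the maps $\Phi_{m,n}$ between such periods form a totally bounded family under uniform distance on the unit ball. Ramsey's theorem therefore gives infinite sets $I_1\supset I_2\supset\cdots$ of such periods for which $\{\Phi_{m,n}:m<n,\ m,n\in I_i\}$ has diameter at most $1/i$. (This use of Ramsey's theorem follows Büchi 1962. Blackwell 1945 takes similar limits for Markov chains.)

Let $\Theta$ be the common point of the closures of these families, extended to $\mathbb R^N$ by homogeneity. Choose $n_1<n_2<\cdots$ with $n_i\in I_i$. Then
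$$\|\Phi_{n_i,n_j}\xi-\Theta\xi\|\le\|\xi\|/i\qquad(j>i).\tag{1}$$
The map $\Theta$ inherits the properties of the maps $\Phi_{m,n}$ listed above. Taking limits in $\Phi_{n_i,n_{i+2}}=\Phi_{n_i,n_{i+1}}\Phi_{n_{i+1},n_{i+2}}$ gives $\Theta\Theta=\Theta$.

Passing to a subsequence preserves (1). By a diagonal argument, we may thus assume that $\Psi_m=\lim_j\Phi_{m,n_j}$ exists for every $m$. These maps are monotone, convex, and nonexpansive, and
$$\Psi_m=\Phi_m\Psi_{m+1},\qquad \Psi_m\Theta=\Psi_m,\qquad \|\Psi_{n_i}\xi-\Theta\xi\|\le\|\xi\|/i.\tag{2}$$
Hence $\Psi(\xi)=(\Psi_m\xi)_m$ is a solution for every $\xi\in\mathbb R^N$.

Let $Z$ be the set of fixed points of $\Theta$. If $W$ is any solution and $\xi$ is a cluster point of $(W_{n_j})_j$, then $W=\Psi(\xi)=\Psi(\Theta\xi)$. Therefore
$$\text{every solution }W\text{ equals }\Psi(z)\text{ for some }z\in Z\text{ with }\|z\|\le\|W\|.\tag{3}$$

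*Step 2: Convex coordinates for $Z$.* This step is a special case of the theory of Akian and Gaubert (2003), and we include the short argument. Let $C$ be the set of coordinates $q$ such that $(\Theta\xi)_q=\xi_q$ for every $\xi$ with $\Theta\xi\le\xi$. We claim that
$$\|z-z'\|=\|(z-z')|_C\|\qquad(z,z'\in Z).\tag{4}$$

Let $\Pi$ be a matrix whose rows are subgradients at $z$ of the coordinates of $\Theta$. Thus $\Theta\xi-z\ge\Pi(\xi-z)$ for all $\xi$. The matrix is stochastic because $\Theta$ is monotone and commutes with the addition of constants. Taking $\xi=z'$ gives $z-z'\le\Pi(z-z')$. So the Markov chain $\Pi$ never leaves the set of coordinates at which $z-z'$ is maximal, and that set supports a stationary distribution $\mu$. If $\Theta\xi\le\xi$, then
$$\mu(\xi-z)\ge\mu(\Theta\xi-z)\ge\mu\Pi(\xi-z)=\mu(\xi-z).$$
Equality holds throughout, so the support of $\mu$ lies in $C$. The maximum of $z-z'$ is thus attained in $C$. Exchanging $z$ and $z'$ proves (4).

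If $\xi$ is a convex combination of two points of $Z$, then $\Theta\xi\le\xi$ by convexity. So $\Theta\xi$ is a point of $Z$ that lies below $\xi$ and agrees with it on $C$. Consequently $Z|_C$ is convex, and the map that recovers $z\in Z$ from $z|_C$ has convex coordinates.

Choose $J\subset C$ such that restriction to $J$ maps the affine hull of $Z|_C$ bijectively onto $\mathbb R^J$. The set $J$ is nonempty, since $Z$ contains the constant vectors. Then $Z|_J$ is convex and has nonempty interior. Each $y\in Z|_J$ has a unique extension $\Gamma(y)\in Z$, and $\Gamma$ is Lipschitz with convex coordinates.

*Step 3: Finite data determine a solution near $V$.* Write $V=\Psi(\Gamma(y^0))$. Since the interior of $Z|_J$ is dense in $Z|_J$, there are a rational $y^*$ and an $r>0$ such that the closed ball $B(y^*,2r)$ lies in $Z|_J$, with $\|\Gamma(y)-\Gamma(y^0)\|<\gamma/4$ on this ball. Fix an integer $M>\|V\|+\gamma$. Choose $i$ so large that $M/i\le r$ and $\|\Gamma(y)\|/i\le r/4$ on the ball. Put $m=n_i$ and
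$$e(y)=(\Psi_m\Gamma(y))|_J-y.$$

The coordinates of $e$ are convex, because $\Psi_m$ is convex and monotone and $\Gamma$ is convex. By (2), $\|e\|\le r/4$ on $B(y^*,2r)$. A convex function with this bound is $1/2$-Lipschitz on $B(y^*,r)$, as one sees by extending any segment by length $r$ and comparing slopes. Hence $y\mapsto y^*-e(y)$ is a contraction of $B(y^*,r)$ into itself. Let $\bar y$ be its unique fixed point, and let $W=\Psi(\Gamma(\bar y))$. Then $\|W-V\|<\gamma/4$, and
$$\|W\|\le M,\qquad W_m|_J=y^*.\tag{5}$$

No other solution satisfies (5). Indeed, by (3) such a solution is $\Psi(z)$ with $z\in Z$ and $\|z\|\le M$. By (2), $\|z|_J-y^*\|\le M/i\le r$. Thus $z|_J$ is a fixed point of the contraction, and $z=\Gamma(\bar y)$.

*Step 4: Computing $W$.* Given $k$ and $n>\max\{k,m\}$, consider the set
$$\{\Phi_{k,n}\xi:\ \xi\in\mathbb R^{K_n},\ \|\xi\|\le M,\ (\Phi_{m,n}\xi)|_J=y^*\}.$$
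It contains $W_k$. Its diameter tends to zero as $n\to\infty$, since otherwise a diagonal limit would give a second solution that satisfies (5). The maps involved are piecewise linear with rational coefficients. So the set is a finite union of rational polytopes that can be computed from $k$, $n$, and the fixed finite data $(m,J,y^*,M)$. To approximate $W_k$, increase $n$ until the diameter is small enough. □

For the next lemma, suppose that each node $v$ has a computable grade $\lambda(v)\in\Lambda$ and that $K_0=\{v_0\}$. Given a set $G$ of nodes and a nonempty $F\subset\Lambda$, let $E(G,F)$ be the event that the path eventually stays in $G$ and receives each grade in $F$ infinitely often.

**Lemma 2.** *Let the system be narrow and let $G$ be decidable. Suppose that $E(G,F)$ has probability zero under every policy from every node. Then some computable supermartingale from $v_0$ has initial value $1$ and is unbounded on every path in $E(G,F)$.*

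*Proof.* We use induction on $d=\liminf_n|G\cap K_n|$. If $d=0$, the event is empty. Assume that $d\ge1$.

Form an auxiliary system whose nodes in period $n$ are the pairs $(v,A)$ with $v\in G\cap K_n$ and $A\subset F$, together with an absorbing node. If the successor $v'$ of $v$ is outside $G$, the auxiliary system moves to the absorbing node. Otherwise it moves to $(v',A\cup(\{\lambda(v')\}\cap F))$. This system is narrow.

Let $u$ be the value of the event that, from some period on, the auxiliary node is a pair with second coordinate $F$. Thus $u(v,\varnothing)$ is the supremum of the probability of never leaving $G$ and subsequently receiving all grades in $F$. Likewise, $u(v,F)$ is the supremum of the probability of never leaving $G$.

*Step 1: There is a rational $\gamma>0$ such that, for all large $n$, some $v\in G\cap K_n$ has $u(v,\varnothing)\le1-2\gamma$.*

Suppose not. For each $j\ge1$ there are then infinitely many periods $n$ in which $G\cap K_n$ is nonempty and all its nodes have $u(v,\varnothing)>1-2^{-j}$. Call these periods $j$-good.

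Start with a $1$-good period $t_1$. Given a $j$-good period $t_j$, choose for each node of $G\cap K_{t_j}$ a policy that witnesses the inequality. There are finitely many such nodes. Hence there is a $(j+1)$-good period $t_{j+1}>t_j$ such that each chosen policy, with probability above $1-2^{-j}$, stays in $G$ through $t_{j+1}$ and receives all grades in $F$ by then. Concatenating these policies gives $E(G,F)$ probability at least $\prod_j(1-2^{-j})>0$. This contradicts the hypothesis.

*Step 2: Reducing the width.* Apply Lemma 1 to $u$ and $\gamma$ to obtain $U$, and let
$$B=\{v\in G:U(v,\varnothing)<1-\gamma\}.$$
This set is decidable, and by Step 1 it meets $K_n$ for all large $n$. The induction hypothesis therefore gives a supermartingale for $E(G\setminus B,F)$. Every other path in $E(G,F)$ visits $B$ infinitely often. It remains to construct a supermartingale for those paths and average the two.

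*Step 3: A wager at $v\in B$.* For a node $v'\in K_n$ and $t\ge n$, let $c_t(v')$ be the largest probability of being in $G$ in all periods $n,\ldots,t$. Backward induction computes this rational number. For $v'\in G$ it decreases to $u(v',F)$ as $t\to\infty$. Indeed, the policies form a compact product of finite sets, on which the finite-horizon probabilities are continuous and decrease with $t$.

The wager starts with capital $U(v,\varnothing)\in(0,1-\gamma)$. Its capital equals $U$ at the current auxiliary node until a node $(v',F)$ is reached. At that moment, search for a later period $t$ with $c_t(v')<U(v',F)$. The search ends because $U>u$. From the next period through period $t$, the capital is $c_t$ at the current node if the path has not left $G$, and is $0$ otherwise. The wager ends in period $t$.

The capital is computable and satisfies the supermartingale inequality in each period. On a path that never leaves $G$ and receives all grades in $F$ after $v$, the wager ends with capital $1$. It has then multiplied its stake by more than $1/(1-\gamma)$.

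*Step 4: Repeating the wager.* For $j\ge1$, let $Y^j$ equal $1$ through period $j$. From period $j$ on, whenever the node is in $B$ and no wager is running, $Y^j$ stakes all its capital on a rescaled copy of the wager. Between wagers it is constant.

Take a path in $E(G,F)$ that visits $B$ infinitely often. If it stays in $G$ from period $j$ on, then $Y^j$ is unbounded on it. So $\sum_{j\ge1}2^{-j}Y^j$ is unbounded on all such paths. This sum is rational and computable, because $Y^j=1$ on paths of length at most $j$. □

The last lemma is a version of the argument of Vovk and Shafer (2005).

**Lemma 3.** *Let $(\eta_n)$ be a computable sequence of positive rationals. Suppose that every distribution on $S$ is within $\ell^1$-distance $\eta_n$ of $P_n$, and let $Y$ be a computable supermartingale from $v_0$. There is a computable strategy, with predictions in $P_n$ in period $n$, under which $Y$ ever reaches $1$ with probability at most $Y(\varnothing)+2\sum_n\eta_n$ on every sequence of outcomes.*

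*Proof.* Set $Y$ equal to $1$ from the first time it is at least $1$. The result is a computable supermartingale with values in $[0,1]$.

Fix a path $\sigma$ of length $n$. For any distribution $\nu$ on $S$, the nearest $p\in P_n$ satisfies $\sum_s\nu[s]Y(\sigma,p,s)\le Y(\sigma)+\eta_n$. By the minimax theorem and rational approximation, some rational lottery $\alpha$ on $P_n$ satisfies
$$\sum_p\alpha[p]\,Y(\sigma,p,s)\le Y(\sigma)+2\eta_n\qquad\text{for all }s\in S.$$
Let $f(\sigma)$ be the first such lottery in a fixed enumeration, and use a default on histories that are not paths. On any sequence of outcomes, the expectation of $Y$ in any period is at most $Y(\varnothing)+2\sum_n\eta_n$. This expectation bounds the probability that $Y$ has reached $1$ by that period. □

*Proof of Theorem 1.* Choose a rational $\gamma\in(0,1)$ with
$$\frac{\epsilon+\gamma}{1-\gamma}+5\gamma\le\epsilon+\delta.$$
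Let $\eta_n=\gamma2^{-n}$, and compute finite $\eta_n$-dense sets $P_n$ of rational predictions with full support. Let $K_n$ consist of the inspector's states, tagged with the date, that can be reached in period $n$ using these predictions. This is a narrow system.

Let $V$ be the value of the event that the expert fails. Each policy from $v_0$ defines an admissible process whose true expert makes the predictions of that policy. Hence $V(v_0)\le\epsilon$. Take $U$ from Lemma 1, and put
$$G=\{v:U(v)<1-\gamma\},\qquad G_F=\{v\in G:\lambda(v)\in F\}\quad(F\in\mathcal F).$$

On a path in $E(G_F,F)$, the set of grades awarded infinitely often is exactly $F$, so the expert fails. Fix any starting node and any policy. By Lévy's zero-one law, the conditional probability of failure tends to $1$ on almost every failing path. But at a node $v\in G$ this conditional probability is at most $V(v)<1-\gamma$. Thus $E(G_F,F)$ has probability zero, and Lemma 2 applies. Let $Y'$ be the average of the resulting supermartingales over $F\in\mathcal F$, with $Y'=1$ if $\mathcal F$ is empty.

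For a finite path $\sigma$ that ends at $v$, put
$$Y(\sigma)=\frac{U(v)}{1-\gamma}+\gamma Y'(\sigma).$$
This is a computable supermartingale. A failing path either visits a node outside $G$ or belongs to $E(G_F,F)$ for some $F\in\mathcal F$. In both cases $Y$ reaches $1$. The strategy of Lemma 3 therefore fails with probability at most $Y(\varnothing)+4\gamma\le\epsilon+\delta$ on every sequence. □

**Remark 2.** For a rejection inspector, $U>1$ at every node with grade $1$. We can then apply the minimax step directly to $\min\{U,1\}$. The resulting lottery depends only on the date and the inspector's state, so the false expert needs no more memory than the inspector.

*Proof of Corollary 1.* Let $N$ be the limit superior of the number of continuations. From some period $n_0$ on there are at most $N$ of them. Search for $N$ histories of a common length $n\ge n_0$, together with a suffix for each pair that shows their continuations to be different. Repeating the search gives a computable increasing sequence of periods, each with a full set of $N$ representatives. In such a period, any history has the same continuation as exactly one representative. We identify that representative by checking the finitely many suffixes.

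In these periods, let the inspector store only the representative and a bit that records whether rejection has occurred. In other periods, let it also store the history since the last such period, or since the start if there has been none. This information determines membership in $D$ and the next representative. The inspector administers $T$ and has $2N$ states infinitely often, so Theorem 1 applies. □

### 5.2 *Proof of Theorem 2*

Suppose that a *target* outcome is designated in some periods, where both the periods and the targets are determined by the past history. Call such a period a *miss* if the prediction gives the target probability at most $1/2$.

**Claim 1.** *For a true expert, the probability that there is a $k$th miss, and that all targets up to and including that period are realized, is at most $2^{-k}$.*

*Proof.* Start with capital $1$. Lose it all when a target is not realized, and double it when a target is realized in a miss. The capital is a nonnegative supermartingale under the true process, and it reaches $2^k$ on the event in question. □

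**Audits.** Fix $k$ and $\ell$ with $2^{-k}\le\epsilon$ and $k2^{-\ell}\le\epsilon$. An *audit* of program $m$, opened in period $t$, is a computation that does not depend on the play. It designates $k\ell$ *question periods*, divided into $k$ consecutive groups of $\ell$, and finds a target for each. It also defines a sequence $x$, which equals $1$ in period $t$, equals the target in each question period, and equals $0$ elsewhere.

The first question period is $t+1$. For a question period $d$, the audit uses $\varphi_m$ to compute the joint distribution of $p_0,\ldots,p_d$ along the outcomes $x_0,\ldots,x_{d-1}$. Let $E$ be the event that no earlier question in the same group is a miss. At most one outcome can have predicted probability above $1/2$, so the audit can choose a target $x_d\in\{0,1\}$ with
$$\mathbb P\bigl(E\text{ and }p_d[x_d]>1/2\bigr)\le\mathbb P(E)/2.\tag{6}$$
This computation advances by one step per period, starting in period $d+1$. If it ends in period $d'$, the next question period is $d'+1$. The audit is *complete* when its last target is found. If $\varphi_m$ is total, the audit is completed unless it is cancelled.

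The inspector has an initial state *idle*, two absorbing states *released* and *rejected*, and four states $(a,c)\in\{0,1\}^2$ for each running audit. Only *rejected* has grade $1$. The transitions are as follows.

1. If an audit opens, the state is idle, and the outcome is $1$, move to state $(0,0)$ of that audit.
2. In a question period of the audit that has been entered, release the expert if the outcome is not $0$ or $1$. Otherwise store the outcome as $a$, and set $c=1$ if the prediction gave it probability at most $1/2$.
3. When the target is found, release the expert if it differs from $a$. If it agrees and the group has ended, release him if $c=0$ and reset $c$ to $0$ if $c=1$. After the last group, reject him instead of resetting.
4. If an audit is cancelled, its four states move to *released*. This rule takes precedence.

In all other cases the state is unchanged.

**Lemma 4.** *Suppose that a computable schedule, independent of the play, opens at most one audit per period and may cancel audits. The resulting inspector passes the truth with probability $1-\epsilon$. If an audit of a strategy $f$ is completed, then $f$ is rejected with probability at least $1-\epsilon$ on that audit's sequence $x$.*

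*Proof.* A play enters at most one audit, and only a completed audit can reject. The question periods and targets of a completed audit are constants. Rejection requires that all its targets be realized and that there be at least $k$ misses. By Claim 1, a true expert who enters the audit is rejected with conditional probability at most $2^{-k}$. This proves the first assertion.

Along $x$, the inspector enters the audit and all targets are realized. By (6), each group contains no miss with probability at most $2^{-\ell}$. So $f$ is rejected with probability at least $1-k2^{-\ell}$. □

*Proof of Theorem 2(a).* Choose $n_0$ with $h(n)\ge3$ for $n\ge n_0$. Before $n_0$ the only state is idle, and from $n_0$ on we set $w=h$. Number the three common states $0,1,2$, and reserve $4m+3,\ldots,4m+6$ for audits of program $m$. Unused states move to *released*.

Let $m(n)$ be a computable sequence that takes every value infinitely often. In period $n\ge n_0$, cancel each running audit of a program $m$ with $h(n+1)<4m+7$. Open an audit of $m(n)$ if none of that program is running and $h(n+1)\ge4m(n)+7$.

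For each $m$, the inequality $h(n+1)\ge4m+7$ holds for all large $n$. So if $\varphi_m$ is a strategy, one of its audits is completed. Lemma 4 finishes the proof. □

*Proof of Theorem 2(b).* Take $\zeta$ and $A^*$ from (F3). Grades lie in $\{0,1\}^2$, and the expert fails if each coordinate equals $1$ infinitely often. There is an absorbing state *released*, with grade $(0,0)$. Every other state consists of a binary string $u$, a grade, and a mode, which is either *wait* or *read*. Initially the string is empty, the grade is $(0,0)$, and the mode is wait.

In wait mode, the inspector keeps $u$, sets the grade to $(0,0)$, and switches to read mode if the outcome is $1$. In read mode, an outcome outside $\{0,1\}$ releases the expert. An outcome $s\in\{0,1\}$ is appended to $u$, the mode returns to wait, and the grade becomes
$$\bigl(\mathbf 1\{us\in A^*\},\ \mathbf 1\{p[s]\le1/2\}\bigr).$$

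Number the states computably, with $0$ for the initial state and $1$ for *released*. Choose $n_0$ with $h(n)\ge2$ for $n\ge n_0$. The inspector remains in state $0$ until period $n_0$. From then on, it releases the expert whenever the next state would have number at least $h(n+1)$. Thus we may take $w\le h$.

On a failing play, the stored strings converge to a sequence with infinitely many prefixes in $A^*$, which must be $\zeta$. Designate $\zeta_0,\zeta_1,\ldots$ as the targets of the successive reading periods. Failure requires that all targets be realized and that there be infinitely many misses. By Claim 1, a true expert fails with probability zero.

Using $H$, compute periods $d_0>n_0$ and $d_{j+1}\ge d_j+2$ with the following property: for all $n\ge d_j$, every state with $|u|\le j+1$ has number below $h(n)$. For a binary sequence $y$, let $x^y$ equal $1$ in each period $d_j-1$, equal $y_j$ in period $d_j$, and equal $0$ elsewhere. Along $x^\zeta$ the expert is never released, and he passes only if he has finitely many misses.

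Suppose that a strategy $f$ passes on $x^\zeta$ with positive probability. Then there are $j_0$ and a rational $c>0$ such that, with probability at least $c$, we have $p_{d_j}[\zeta_j]>1/2$ for all $j\ge j_0$. For a string $u$ that extends the first $j_0$ bits of $\zeta$, define
$$\mu(u)=\mathbb P\bigl(p_{d_j}[u_j]>1/2\text{ for all }j_0\le j<|u|\bigr),$$
where $f$ is run along $x^y$ for any $y$ that extends $u$. This rational number is computable from $f$ and $H$.

The predictions through period $d_{|u|}$ have the same distribution for the two one-bit extensions of $u$. Hence $\mu(u0)+\mu(u1)\le\mu(u)$. The strings with $\mu(u)\ge c$ therefore generate a tree with at most $1/c$ infinite branches, one of which is $\zeta$. By (F2), $\zeta$ is computable from $f$ and $H$. So $f$ is not arithmetical. □

### 5.3 *Proof of Theorem 3*

A schedule that runs one audit at a time needs seven states. By Lemma 4, it defines an inspector in $\mathcal I$.

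*(a)* Let $f_m$ be the strategy that runs program $m$ for $b(l)$ steps on inputs of size $l$, and uses a default lottery if the program has not halted. Every strategy that runs in time $b$ is some $f_m$, and every $f_m$ is total. Audit $f_0,f_1,\ldots$ in turn. All these audits are completed, so Lemma 4 gives the bound on failure. To find the transition in period $n$, the inspector replays at most $n$ steps of audit computations and compares one rational number with $1/2$. This takes polynomial time.

*(b)* Suppose that $g$ is such a function, and take $g(e,n)$ from (F1). For each $e$, consider the following schedule. If no audit is running in period $n$, open an audit of program $g(e,n)$. If an audit of a different program is running, cancel it. This defines an inspector in $\mathcal I$ whether or not $g(e,n)$ converges, and a program for that inspector can be computed from $e$.

By the recursion theorem, some $e$ is a program for its own inspector. Then $g(e)$ is defined and is a program for a strategy $f$ that $1/2$-manipulates this inspector. But $g(e,n)=g(e)$ for all large $n$, so an audit of $f$ is completed. By Lemma 4, $f$ is rejected with probability at least $1-\epsilon>1/2$ on some sequence, a contradiction. □
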